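# On the Limited Cost of Monotonicity in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many ordered decisions, such as doses, discounts and credit limits, can be raised over time but not lowered. Known guarantees for learning under this constraint concern a single decision or finitely many groups, and they rely on unimodal, convex or parametric rewards. Chen (2021) asked whether the constraint can be incorporated in contextual bandits. We show that it can, for an arbitrary finite policy class $\Pi$, $K$ ordered actions and arbitrary i.i.d. data. We first treat full information, where monotonicity costs only a constant factor for losses of bounded variation. We then give a bandit algorithm with regret $O(\sqrt{KT\log|\Pi|\log(KT)}+KT/M)$ that never lowers the offer made to any of $M$ customers in any context. The second term disappears when contexts have a bounded density, even for $M=1$. Finally, we prove that bandit feedback forces a term $T/M$ in general, as well as an extra factor of $\sqrt{\log\log T}$, and that learners confined to $\Pi$ can suffer regret $\Omega(T^{2/3})$.

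**Keywords:** contextual bandits, monotone actions, devaluation-free learning, temporal fairness

## 1. Introduction

A lender can raise a credit limit quietly, but lowering it draws complaints. A seller can cut a price more easily than she can restore it, and a clinical protocol may allow doses only to escalate. In each case the actions are ordered and the learner may move in one direction only. An overly generous experiment is then paid for until the end of the horizon.

Without contexts, the cost of this constraint is well understood. For Lipschitz rewards the regret is linear, and unimodality brings it down only to $\widetilde\Theta(T^{3/4})$ (Chen 2021, Jia et al. 2021). Faster rates are known under curvature or a parametric model (Salem et al. 2026, Jia et al. 2023). Real decisions, however, depend on covariates. Chen (2021) closes by observing that "it is unclear if the monotone requirement can be incorporated in contextual bandits," and calls for a framework in which to study the question.

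Our starting point is an idea of Hssaine, Hu and Pike-Burke (2025). To learn a loyalty program without devaluing points, they keep a nested set of plausible thresholds and deploy the least generous one. The optimum is never eliminated, so no commitment rules it out, and the regret bound merely doubles. The contextual analogue would offer the lowest action recommended by any plausible policy. This fails, because the pointwise minimum of two good policies can be a bad policy. We therefore ask:

> *Can a learner compete with an arbitrary policy class at the usual square-root rate, without ever making a less favorable offer to the same customer in the same context?*

### 1.1. Main Contributions

Throughout, $L=1+\ln|\Pi|$.

**Monotone learning at the unconstrained rate.** We answer the question affirmatively. Under full information, the regret is at most $8V\sqrt{TL}$ for losses of total variation at most $V$, whatever the number of actions (Theorem 2). For binary classification this is the optimal rate, attained by an acceptance region that only grows. Under bandit feedback with arbitrary losses, the regret is at most $12\sqrt{KTL\ln(KT)}+KT/M$ (Theorem 3). Consequences include VC classes and Lipschitz contextual bandits without unimodality (Corollaries 1–3).

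**The unavoidable costs.** Under bandit feedback, a term $T/M$ and a factor $\sqrt{\ln\ln T}$ are both necessary (Theorem 1). The constant-factor conclusion of Hssaine et al. (2025) thus extends to full information, but narrowly fails for bandits. We also show that the learner must leave the policy class (Proposition 1).

**Technique.** We replace hard elimination by a rate. At each context, probability mass leaves the actions $\{1,\dots,a\}$ at a rate proportional to the current *odds* that a good policy plays above $a$. Such a move may rule out the optimum. Because the data are i.i.d., however, its entire future cost can be charged to the current sample (Lemma 1). What remains is an unconstrained experts problem. Its variance is bounded by the distance that the rule travels, and a monotone rule cannot travel far.

**Paper organization.** Section 2 presents the model, Section 3 the lower bounds, and Section 4 the algorithms. Section 5 concludes. Omitted proofs are in the appendices.

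### 1.2. Related Literature

**Monotone bandits.** Chen (2021) and Jia et al. (2021, 2023) study a single monotone sequence of actions. The rule of moving to the conservative end of a confidence set appears in Jia et al. (2023) as well as in Hssaine et al. (2025), whose term *devaluation-free* we adopt. Xiong et al. (2019) study irreversible treatments, with estimation as the objective.

**Temporal fairness.** The closest contextual work is that of Gupta and Kamble (2021). They introduce fairness in hindsight for finitely many contexts and utility models, and obtain sublinear regret by exploring cautiously and then committing. Salem et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for finitely many groups with smooth convex costs satisfying the Polyak–Łojasiewicz inequality. Both works also impose constraints across contexts, which we handle only under full information.

For general policy classes, we know of nothing better than explore-then-commit. Exploring with probability $\varepsilon$ for $n$ rounds costs about $n+\varepsilon T+T\sqrt{KL/(\varepsilon n)}$, which gives $T^{3/4}$. With full information the same approach gives $T^{2/3}$.

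**Contextual bandits.** Without the constraint, EXP4 has regret $O(\sqrt{KTL})$ (Auer et al. 2002), which is optimal up to a factor $\sqrt{\ln K}$ (Agarwal et al. 2012). We borrow its exponential weights and importance weighting, together with second-order analysis (Cesa-Bianchi et al. 2007). Choosing a move that cancels the weighted regret is the Blackwell condition (Cesa-Bianchi and Lugosi 2003).

## 2. Preliminaries

**Technical notation.** We write $[K]=\{1,\dots,K\}$. A distribution $p$ on $[K]$ has cumulative distribution function (CDF) $G_a=\sum_{b\le a}p_b$, with $G_0=0$. All maps are measurable.

**The learning problem.** There are $K\ge2$ actions, and larger actions are more favorable to the customer. The learner knows the horizon $T$ and a finite class $\Pi$ of policies $\pi:\mathcal X\to[K]$. An unknown distribution $P$ governs contexts and loss vectors $(X,\ell)\in\mathcal X\times[0,1]^K$. Round $t$ proceeds as follows.

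1. Using past observations and its own randomness, the learner fixes a rule $a_t:[M]\times\mathcal X\to[K]$.
2. A uniformly random customer $I_t\in[M]$ and a pair $(X_t,\ell_t)\sim P$ are drawn, independently of each other and of the past.
3. The learner plays $A_t=a_t(I_t,X_t)$. It observes $I_t$, $X_t$, and either $\ell_{t,A_t}$ (*bandit feedback*) or all of $\ell_t$ (*full information*).

We write $M=\infty$ when $I_t$ is uniform on $(0,1]$.

**Definition 1 (Devaluation-free learner).** A learner is *devaluation-free* if $a_{t+1}(i,x)\ge a_t(i,x)$ for all $t$, $i$ and $x$.

**Definition 2 (Regret).** Let $R(\pi)=\mathbb E[\ell_{\pi(X)}]$. Then
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_{t,A_t}-T\min_{\pi\in\Pi}R(\pi).$$

For a randomized rule $p(\cdot)$, we similarly write $R(p)=\mathbb E\langle p(X),\ell\rangle$.

**Discussion of modeling assumptions.** Chen (2021) does not fix a contextual model. Ours reduces to the monotone requirement of that paper when $M=1$ and there is one context. The customers may equally be cohorts in a trial. The constraint binds at every context, including those never observed, so it is meaningful even when contexts do not repeat. The benchmark is unconstrained, and $P$ is arbitrary.

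Knowledge of $T$ cannot be dropped, for an elementary reason. Take one context, $\ell_1=1/2$, and $\ell_2$ Bernoulli with mean $1/4$ or $3/4$. A horizon-free learner that never offers action 2 has linear regret in the first case. Otherwise it offers action 2 with positive probability by some fixed round. Finite histories have equivalent laws in the two cases, so it then has linear regret in the second.

## 3. Regret Lower Bounds

We first explain why a new algorithm is needed. Call a learner *proper* if $a_t(i,\cdot)\in\Pi$ for all $t$ and $i$.

**Proposition 1.** *There is a class of three policies, closed under pointwise minima, on which every proper devaluation-free learner has worst-case regret $\Omega(T^{2/3})$. This holds for $K=2$, full information and every $M$.*

In particular, no choice of consideration sets rescues the rule of playing the least generous survivor. The next result applies to all learners.

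**Theorem 1.** *Let $K=2$, and consider bandit feedback.*

*(a) For every $T\ge2$ and finite $M$, there is a class of two policies on which every devaluation-free learner has worst-case regret at least $T/(12M)$.*

*(b) There are constants $c,T_0>0$ with the following property. For $T\ge T_0$ and $L_0\in[\ln T,\sqrt T]$, there is a class with $\ln|\Pi|\le L_0$ on which every devaluation-free learner, for every $M\le\infty$, has worst-case regret at least*
$$c\sqrt{T L_0\ln\ln T}.$$

EXP4 has regret $O(\sqrt{TL_0})$ on the class in part (b), so monotonicity costs an unbounded factor. The construction superimposes hidden risks of geometrically decreasing frequency. The learner cannot afford to explore quickly enough to find a rare risk until it has identified the more common ones. It therefore pays for each scale separately. The proofs are in Appendix A.

## 4. A Devaluation-Free Algorithm

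### 4.1. Charging the Future to the Present

Both algorithms maintain a distribution $p_t(x)$ on $[K]$, with CDF $G_t(x)$, at every context. Fix $B\ge1$ and let $n_t=T-t+B$. A *ratchet* chooses, from the data of rounds $1,\dots,t-1$, rates
$$n_t\ge o_{t,1}(x)\ge\dots\ge o_{t,K}(x)=0,$$
and updates every context by
$$G_{t+1,a}(x)=G_{t,a}(x)\Big(1-\frac{o_{t,a}(x)}{n_t}\Big).\tag{1}$$
Then $G_{t+1}(x)$ is a CDF and $G_{t+1}\le G_t$, so every quantile moves upward.

Let $W_{t,a}=G_{t,a}(1+o_{t,a})$, with $W_{t,0}=0$. The *surrogate loss* of action $j$ is
$$z_t(j)=\ell_{t,j}W_{t,j}+\sum_{a>j}\ell_{t,a}(W_{t,a}-W_{t,a-1}),\tag{2}$$
where $W_t$ is evaluated at $X_t$.

**Lemma 1.** *Suppose that the initial rule $p_1$ is deterministic and puts mass at most $\varepsilon_0$ on actions above 1 at every context. Then, for every policy $\pi$,*
$$\mathbb E\sum_{t=1}^Tz_t(\pi(X_t))\le TR(\pi)+T\varepsilon_0+B.$$

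*Proof.* Let $p_t\vee\pi$ be the rule that draws $A\sim p_t(x)$ and plays $\max\{A,\pi(x)\}$. Its CDF is $G_{t,a}\mathbf 1\{a\ge\pi(x)\}$. Put $J_t=R(p_t\vee\pi)$.

By (1), $W_t=(n_t+1)G_t-n_tG_{t+1}$. Moreover, (2) integrates $\ell_t$ against the increments of $a\mapsto W_{t,a}\mathbf 1\{a\ge j\}$. Both $G_t$ and $G_{t+1}$ are determined before $(X_t,\ell_t)$ is drawn. Hence
$$\mathbb E[z_t(\pi(X_t))\mid\text{rounds }1,\dots,t-1]=n_{t-1}J_t-n_tJ_{t+1}.$$
The right side sums to $(T+B)J_1-BJ_{T+1}\le TJ_1+B$. Finally, $J_1\le R(\pi)+\varepsilon_0$. ∎

The rule $p_t\vee\pi$ is the closest that the learner can still come to $\pi$. In Hssaine et al. (2025), it remains equal to the optimum with high probability. Here it may deteriorate, and $z_t$ accounts for each deterioration at once, multiplied by the remaining horizon.

It now suffices to have small regret against the surrogate losses. We run exponential weights $w_t$ on the class $\Pi_+$, obtained by adding to $\Pi$ the policy that always plays 1. Note that $\ln|\Pi_+|\le L$. We write
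$$q_{t,a}(x)=w_t\{\pi:\pi(x)=a\},\qquad Q_{t,a}(x)=\sum_{b\le a}q_{t,b}(x).$$
The added policy guarantees $Q_{t,1}>0$. The values $G_t(x)$ can be computed on demand by replaying (1).

### 4.2. Warmup: Full Information

**Algorithm description.** If the rates were the exact odds $(1-Q_a)/Q_a$, then $Q_aW_a=G_a$. The weighted surrogate loss would then equal the learner's own loss. We regularize these odds slightly.

> **Algorithm 1 (Ratchet-Hedge).** Set $\gamma=\min\{1,\sqrt{L/T}\}$, $\eta=\gamma/V$, $B=1/\gamma$, and $G_{1,a}\equiv1$ for $a\in[K]$. Draw $U$ uniformly from $(0,1]$, once. In round $t$:
> 1. Let $w_t(\pi)\propto\exp\big(-\eta\sum_{s<t}z_s(\pi(X_s))\big)$.
> 2. Offer every customer $a_t(x)=\min\{a:G_{t,a}(x)\ge U\}$.
> 3. Apply (1) with $o_{t,a}=(1-Q_{t,a})/(Q_{t,a}+\gamma)$.

**Regret guarantee.**

**Theorem 2.** *Suppose that $\sum_{a<K}|\ell_a-\ell_{a+1}|\le V$ almost surely, where $V\ge1$. For every $M\ge1$, Algorithm 1 is devaluation-free and*
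$$\mathrm{Reg}\le8V\sqrt{TL}.$$
*Moreover, suppose that all $\pi\in\Pi$ satisfy $\pi(x)\ge\pi(x')-s$ for some contexts $x,x'$ and integer $s\ge0$. Then $a_t(x)\ge a_{t'}(x')-s$ for all $t'\le t$.*

One can take $V=1$ for binary decisions and $V=2$ for unimodal loss vectors. For binary decisions, the bound matches the unconstrained minimax lower bound up to a constant (Devroye et al. 1996, Chapter 14). The last statement says that any envy-freeness constraint satisfied by the class also holds across time, in the sense of Salem et al. (2026).

**Proof sketch.** The regularization bias and the variance of the surrogate losses are both controlled by $G_{t,a}o_{t,a}=n_t(G_{t,a}-G_{t+1,a})$. At any fixed context, these terms sum to at most $T+B$. Appendix B.2 gives the details.

### 4.3. Main Algorithm: Ratchet-EXP4

**Algorithm description.** Bandit feedback adds two difficulties. Exploration of a high action is irreversible, so it must begin very small. The surrogate losses also have both signs, and their importance-weighted estimates can be very large.

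To address both, we decompose the odds by destination:
$$\frac{1-Q_a}{Q_a}=\sum_{b>a}\lambda^*_b,\qquad\lambda_b^*=\frac1{Q_{b-1}}-\frac1{Q_b}=\frac{q_b}{Q_{b-1}Q_b}.$$
Here $\lambda^*_b$ is the rate at which mass jumps up to action $b$. We cap it in proportion to the mass already there. An action therefore gains customers only as fast as it generates data.

> **Algorithm 2 (Ratchet-EXP4).** Set $\Lambda=\ln(KT)$, $\eta=\min\{1,\frac12\sqrt{L/(KT\Lambda)}\}$, $B=1/\eta$, $\varepsilon=1/(KT)$, and $G_{1,a}\equiv(1-\varepsilon)^{K-a}$ for $a\in[K]$. In round $t$:
> 1. Let $w_t(\pi)\propto\exp\big(-\eta\sum_{s<t}\hat z_s(\pi(X_s))\big)$.
> 2. Let $\tilde G_{t,a}=(\lfloor(M-K)G_{t,a}\rfloor+a)/M$, with probabilities $\tilde p_t$. Offer $a_t(i,x)=\min\{a:\tilde G_{t,a}(x)\ge i/M\}$. If $M=\infty$, use $\tilde G_t=G_t$ and replace $i/M$ by $i$.
> 3. Let $\lambda_{t,b}=\min\{\lambda^*_{t,b},\,p_{t,b}/(2\eta)\}$ for $b\ge2$. Apply (1) with $o_{t,a}=\sum_{b>a}\lambda_{t,b}$.
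> 4. Define $\hat z_t$ by (2), with $\ell_{t,a}$ replaced by $\ell_{t,a}\mathbf 1\{A_t=a\}/\tilde p_{t,a}(X_t)$.

**Regret guarantee.**

**Theorem 3.** *For every $P$ and every $M$ with $2K\le M\le\infty$, Algorithm 2 is devaluation-free and*
$$\mathrm{Reg}\le12\sqrt{KTL\ln(KT)}+\frac{KT}{M}.$$

**Proof sketch.** Let $u_{t,a}=G_{t,a-1}\lambda_{t,a}/p_{t,a}$ be the inflow to action $a$ relative to its mass. The cap biases the surrogate loss, and importance weighting adds variance. We bound their combined cost in round $t$ by $4\eta+10\eta\sum_au_{t,a}$.

The key observation is that the conditional probability $p_{t,a}/G_{t,a}$ is multiplied by at least $1+u_{t,a}/n_t$ in each round. It starts at $\varepsilon$ and cannot exceed 1. Hence $\sum_tu_{t,a}=O((T+B)\Lambda)$ at every context. Appendix B.3 gives the full proof.

**Consequences.** When contexts are continuous, they can play the role of the population.

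**Corollary 1.** *Suppose that the learner knows a finite partition of $\mathcal X$ into cells of probability at most $T^{-3}$. This holds, for instance, if $X$ has a density at most $T$ on $[0,1]^D$, where $D\ge1$. Then, already for $M=1$, a devaluation-free bandit learner has regret at most $12\sqrt{KTL\ln(KT)}+1$.*

This rule is a single map from contexts to actions that never decreases at any context. It can be highly discontinuous in $x$.

**Corollary 2.** *Let $K=2$, and let $\Pi$ be a possibly infinite class of VC dimension $d$, with $1\le d<T$ and the usual measurability conditions. Devaluation-free learners achieve regret $O(\sqrt{dT\ln(eT/d)})$ under full information for every $M$. Under bandit feedback they achieve $O(\sqrt{dT}\ln T+T/M)$.*

**Corollary 3.** *Let contexts lie in $[0,1]^D$, with $D\ge0$ fixed, and let actions lie in $[0,1]$. Suppose that the mean loss is 1-Lipschitz in both. If $M\ge2\lceil T^{1/(D+3)}\rceil^2$, or if the assumption of Corollary 1 holds, then a devaluation-free bandit learner has regret $O(T^{(D+2)/(D+3)}\ln T)$ against all policies.*

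The exponent in Corollary 3 is that of the unconstrained problem (Kleinberg 2004, Slivkins 2014). For $D=0$ it equals $2/3$, whereas a single monotone sequence has linear regret on the same class (Chen 2021).

## 5. Conclusion

Monotonicity can be incorporated in contextual bandits without any assumption on the shape of the losses. The learner needs a large population or continuous contexts, and it must be allowed to leave the policy class. For a fixed number of actions, the minimax regret is $\sqrt{T\log|\Pi|}+T/M$, up to logarithmic factors and truncation at $T$.

Three questions remain. The extra factor under bandit feedback lies between $\sqrt{\ln\ln T}$ and $\sqrt{\ln T}$, and we do not determine it. We do not know whether the factor $K$ in $KT/M$ is necessary. Finally, our algorithms enumerate $\Pi$, and an oracle-efficient version would be valuable.

## Appendix A. Section 3 Omitted Proofs

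Here $K=2$, and $F_t(x)$ denotes the fraction of customers offered action 2 at context $x$ in round $t$. It is nondecreasing in $t$, and we set $F_0=0$.

### A.1. Proof of Proposition 1

Let $X$ be uniform on $\{+1,-1\}$. The class contains the policy that always plays 1, and the two policies that play 2 at exactly one context. Properness gives $s_t:=F_t(+1)+F_t(-1)\le1$.

Let $n=\lceil T^{2/3}\rceil$ and $\Delta=1/(8\sqrt n)$. In instance $\sigma\in\{\pm1\}$, we have $\ell_1=1$, and $\ell_2$ is Bernoulli with mean $\frac12-\sigma X\Delta$. The regret in round $t$ is
$$\tfrac12\big[(\tfrac12+\Delta)(1-s_t)+2\Delta F_t(-\sigma)\big].$$
By monotonicity, the total regret is at least $\mathbb E_\sigma[\phi_\sigma]$, where
$$\phi_\sigma=n(1-s_n)/4+(T-n)\Delta F_n(-\sigma).$$
On every history, $\phi_{+1}+\phi_{-1}\ge\min\{n/2,(T-n)\Delta\}$.

The relative entropy between the two laws of the first $n$ rounds is at most $16n\Delta^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two regrets therefore sum to at least $\frac12\min\{n/2,(T-n)\Delta\}=\Omega(T^{2/3})$. ∎

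### A.2. Proof of Theorem 1

**Part (a).** Take one context, the two constant policies, and the deterministic losses $(\frac12,0)$ or $(\frac12,1)$. Let $\tau$ be the first round with $F_t>0$. Its law is the same in both instances.

If $\mathbb P(\tau\le T/2)\ge\frac12$, the regret in the second instance is at least $T/(8M)$. Otherwise, the regret in the first is at least $\lfloor T/2\rfloor/4\ge T/12$.

**Part (b).** All estimates below hold for $T$ larger than an absolute constant.

*Construction.* Let $J=\lfloor(\ln T)^{1/3}\rfloor$ and $H=\sum_{k\le J}1/k$. For each *level* $k\in[J]$, put
$$\beta_k=8^{-k},\qquad L_k=\frac{L_0}{kH},\qquad N_k=\lfloor e^{L_k}\rfloor,\qquad m_k=\frac{L_k}{200k\beta_k}.$$
With $m_0=0$, we have $m_k\ge\max\{4,2m_{k-1}\}$.

A context consists of independent bits $x_{k,i}\sim\mathrm{Bernoulli}(\beta_k)$, for $k\in[J]$ and $i\in[N_k]$. Given $\theta\in\prod_k[N_k]$, call $x$ *bad* if $x_{k,\theta_k}=1$ for some $k$, and *good* otherwise. Bad contexts have probability at most $1/7$.

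The losses are $\ell_1=\frac12$ and $\ell_2=\mathbf 1\{x\text{ is bad}\}$. The policy $\pi_\theta$ plays 2 exactly on good contexts, and $\Pi$ consists of these policies. Thus $\ln|\Pi|\le L_0$.

Draw $\theta$ uniformly, and let $r$ be the average regret. With $X$ an independent context,
$$2r=\sum_t\mathbb E\big[(1-F_t(X))\mathbf 1\{X\text{ good}\}+F_t(X)\mathbf 1\{X\text{ bad}\}\big].\tag{3}$$

Let $\mathcal F_t$ contain the learner's randomness and its observations before round $t$. Let it also contain all $J$ relevant bits $x_{k,\theta_k}$ of each earlier context at which action 2 was played. Given $\mathcal F_t$, the $\theta_k$ are independent and uniform on the sets $S_{t,k}$ of indices consistent with those bits.

Call level $k$ *open* in round $t$ if $|S_{t,k}|\ge\sqrt{N_k}$. A closed level stays closed. Let $b_{t,k}(x)$ be the fraction of $i\in S_{t,k}$ with $x_{k,i}=1$. Since $L_k\ge(\ln T)^{2/3}/H$, the Chernoff bound gives, for every open level,
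$$\mathbb P_X\big(b_{t,k}(X)\notin[\beta_k/2,2\beta_k]\big)\le2e^{-\beta_k\sqrt{N_k}/8}\le T^{-3}.\tag{4}$$
Finally, write $\bar F_t=\mathbb E_XF_t(X)$, $C_t=\sum_{s\le t}\bar F_s$, and $T'=\lfloor T/2\rfloor$.

*Step 1: levels close slowly.* Playing action 2 at $x$ decreases $\ln|S_{t,k}|$ by $h(b_{t,k}(x))$ in expectation, where $h$ is the binary entropy. We have $h(2\beta_k)\le5k\beta_k$. By (4), the expected decrease in a round where level $k$ is open is at most $5k\beta_k\bar F_t+T^{-3}$.

Stop at the start of the first round in which level $k$ is closed or $C_t>m_k$, or else at the end of the horizon. The expected total decrease up to that time is at most $5k\beta_km_k+T^{-2}=L_k/40+T^{-2}$. Closing the level requires a decrease of at least $(L_k-1)/2$. By Markov's inequality,
$$\mathbb P(\text{level }k\text{ is open in every round }t\text{ with }C_t\le m_k)\ge0.9.\tag{5}$$

*Step 2: the cost of moving.* Let $\phi_k$ be the value of $\bar F_t$ in the last round $t\le T'$ in which level $k$ is open, and let $\mu_k=\mathbb E\phi_k$.

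Given $\mathcal F_t$, a context $x$ is bad with probability at least $\max_kb_{t,k}(x)$. The smallest open level $k^*$ satisfies $\beta_{k^*}\ge\frac78\sum_{k\text{ open}}\beta_k$. Hence, by (4),
$$\mathbb E\big[(F_t-F_{t-1})(X)\mathbf 1\{X\text{ bad}\}\mid\mathcal F_t\big]\ge\tfrac7{16}(\bar F_t-\bar F_{t-1})\sum_{k\text{ open}}\beta_k-T^{-3}.$$
Sum over $t\le T'$, and use $F_t\ge F_{T'}$ in the last $T-T'\ge T/2$ terms of (3). This gives
$$r\ge\frac T{10}\sum_k\beta_k\mu_k-1.\tag{6}$$

*Step 3: the cost of waiting.* Let $Z$ count the rounds $t\le T'$ with $\bar F_t\le\frac12$. Each such round contributes at least $\frac12-\frac17\ge\frac13$ to (3), so $r\ge\mathbb EZ/6$. Let $Z_k$ count those among them with $m_{k-1}<C_t\le m_k$. Then $\sum_kZ_k\le Z$.

Suppose that $\mu_k\le1/20$. With probability at least $0.8$, the event in (5) holds and $\phi_k\le10\mu_k$. On this event, every round $t\le T'$ with $C_t\le m_k$ has $\bar F_t\le10\mu_k\le\frac12$. There are two cases.

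- If $C_{T'}\le m_k$, then $Z=T'$.
- Otherwise, the rounds counted by $Z_k$ carry a total $\bar F_t$ of at least $m_k-m_{k-1}-1\ge m_k/4$. Hence $Z_k\ge m_k/(40\mu_k)$.

In both cases $Z_k+Z/J\ge\min\{m_k/(40\mu_k),T'/J\}$, where $m_k/0=\infty$. Summing over $k$ gives
$$r\ge\frac1{15}\sum_{k:\,\mu_k\le1/20}\min\Big\{\frac{m_k}{40\mu_k},\frac{T'}J\Big\}.\tag{7}$$

*Putting it together.* Add (6) and (7), and apply the AM–GM inequality at each level:
$$2r+1\ge\sum_k\min\Big\{\frac{T\beta_k}{200},\ \frac{T'}{15J},\ 2\sqrt{\frac{T\beta_km_k}{6000}}\Big\}.$$
The first two entries are $T^{1-o(1)}$, uniformly in $k\le J$. The third lies between $\sqrt{TL_0/H}/(600k)$ and $T^{3/4}$. Therefore $2r+1\ge\sqrt{TL_0H}/600$. Since $H\ge\frac14\ln\ln T$, some $\theta$ gives the claimed regret. ∎

## Appendix B. Section 4 Omitted Proofs

### B.1. Two Standard Facts

Let $\psi(y)=e^{-y}-1+y$. Then $\psi(y)\le y^2$ for $y\ge-1$. For $y\ge0$, we have $\psi(y)\le y^2/2$ and $\psi'(y)\le1$.

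**Lemma 2.** *(a) Let $y_t(\pi)$ be real numbers, and let $w_t(\pi)\propto\exp(-\eta\sum_{s<t}y_s(\pi))$ on $\Pi_+$. For every $\pi\in\Pi_+$,*
$$\sum_t\langle w_t,y_t\rangle-\sum_ty_t(\pi)\le\frac L\eta+\frac1\eta\sum_t\langle w_t,\psi(\eta y_t)\rangle.$$

*(b) Let $\varphi_t(x,\ell)\ge0$ be determined by rounds $1,\dots,t-1$. If, on every history, $\sum_t\varphi_t(x,\ell)\le C$ for $P$-almost every $(x,\ell)$, then $\mathbb E\sum_t\varphi_t(X_t,\ell_t)\le C$.*

*Proof.* For (a), let $\Phi_t$ be the normalizing constant of $w_t$. Then
$$\ln(\Phi_{t+1}/\Phi_t)\le\langle w_t,e^{-\eta y_t}\rangle-1=-\eta\langle w_t,y_t\rangle+\langle w_t,\psi(\eta y_t)\rangle.$$
Sum over $t$, and use $\ln\Phi_1\le L$ and $\ln\Phi_{T+1}\ge-\eta\sum_ty_t(\pi)$.

For (b), replacing each $(X_t,\ell_t)$ by one common independent copy leaves each expectation unchanged. ∎

### B.2. Proof of Theorem 2

The rates are nonincreasing in $a$, vanish at $a=K$, and are at most $1/\gamma\le n_t$. The algorithm is therefore a ratchet, and it is devaluation-free. Since $G_t$ does not depend on $U$, the expected loss in round $t$ is $\mathbb E\langle p_t(X_t),\ell_t\rangle$. We may assume $T\ge L$, as the bound is otherwise trivial.

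Fix a round, drop its index, and let $\delta_a=\ell_a-\ell_{a+1}$. Summation by parts gives
$$y(j):=z(j)-\langle p,\ell\rangle=\sum_{a<K}\delta_aG_a\xi_a(j),\qquad\xi_a(j)=\begin{cases}o_a,&j\le a,\\-1,&j>a.\end{cases}$$
The losses $y$ and $z$ generate the same weights, and $|\eta y(j)|\le\eta V/\gamma=1$.

Using $1-Q_a=(Q_a+\gamma)o_a$ and $Q_ao_a\le1-Q_a$, we obtain
$$\langle q,\xi_a\rangle=-\gamma o_a,\qquad\langle q,\xi_a^2\rangle=Q_ao_a^2+1-Q_a\le2o_a.$$
By the Cauchy–Schwarz inequality, $y(j)^2\le V\sum_a|\delta_a|G_a\xi_a(j)^2$. Hence
$$-\langle q,y\rangle+\eta\langle q,y^2\rangle\le3\gamma\sum_{a<K}|\delta_a|G_ao_a.$$

At each fixed context, $\sum_tG_{t,a}o_{t,a}=\sum_tn_t(G_{t,a}-G_{t+1,a})\le T+B$. Both parts of Lemma 2 now give, for every $\pi\in\Pi$,
$$\mathbb E\sum_t\big[\langle p_t(X_t),\ell_t\rangle-z_t(\pi(X_t))\big]\le\frac{VL}\gamma+3\gamma V(T+B).$$
Apply Lemma 1 with $\varepsilon_0=0$. Since $T\ge L\ge1$,
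$$\mathrm{Reg}\le4V\sqrt{TL}+3V+\sqrt{T/L}\le8V\sqrt{TL}.$$

For the last statement, set $Q_{t,b}=G_{t,b}=1$ and $o_{t,b}=0$ for $b>K$. Every policy in $\Pi_+$ satisfies the constraint, so $Q_{t,a}(x)\le Q_{t,a+s}(x')$. It follows that $o_{t,a}(x)\ge o_{t,a+s}(x')$, and by induction $G_{t,a}(x)\le G_{t,a+s}(x')$. Taking $U$-quantiles gives $a_t(x)+s\ge a_t(x')\ge a_{t'}(x')$. ∎

### B.3. Proof of Theorem 3

**Step 1: validity and the movement budget.** We have $o_{t,1}\le1/(2\eta)\le n_t/2$. The update is therefore a ratchet, and $G_{t,a}>0$ for all $a\in[K]$.

For $a\ge2$, define
$$\rho_{t,a}=\frac{p_{t,a}}{G_{t,a}},\qquad u_{t,a}=\frac{G_{t,a-1}\lambda_{t,a}}{p_{t,a}}=\frac{(1-\rho_{t,a})\lambda_{t,a}}{\rho_{t,a}},$$
and let $u_{t,1}=0$. Since $o_{t,a-1}=o_{t,a}+\lambda_{t,a}$, equation (1) gives
$$\rho_{t+1,a}=\rho_{t,a}+\frac{(1-\rho_{t,a})\lambda_{t,a}}{n_t-o_{t,a}}\ge\rho_{t,a}\Big(1+\frac{u_{t,a}}{n_t}\Big).$$
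As $\rho_{1,a}=\varepsilon$, induction shows that every $p_{t,a}$ is positive, so these definitions make sense.

The cap gives $u_{t,a}\le1/(2\eta)\le n_t/2$, and $\ln(1+v)\ge\frac45v$ on $[0,\frac12]$. Since $\rho_{T+1,a}\le1$, at every context
$$\sum_tu_{t,a}\le\tfrac54(T+B)\Lambda.\tag{8}$$

Next consider the rounding for finite $M$. Each $\tilde G_{t,a}$ is a multiple of $1/M$, is nonincreasing in $t$, and $\tilde G_{t,K}=1$. The rule is therefore devaluation-free, and $A_t$ has conditional law $\tilde p_t(X_t)$. Since $\lfloor v\rfloor-\lfloor v'\rfloor+1>v-v'$,
$$\tilde p_{t,a}\ge(1-K/M)p_{t,a}\ge p_{t,a}/2,\qquad\langle\tilde p_t,\ell\rangle\le\langle p_t,\ell\rangle+K/M.\tag{9}$$
For $M=\infty$ these claims are immediate. In either case, $\hat z_t$ is unbiased for $z_t$ given the past and $(X_t,\ell_t)$.

For Steps 2 and 3, condition on the past and on $(X_t,\ell_t)$, and drop the index $t$. Call $a\ge2$ *capped* if $\lambda_a<\lambda_a^*$. We use three facts, the last two for $a\ge2$:
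$$Q_a(1+o_a)\le1,\qquad Q_{a-1}\lambda_a^*=\frac{q_a}{Q_a}\le1,\qquad G_{a-1}=2\eta u_a\ \text{ if $a$ is capped}.\tag{10}$$
The first holds because $1+\sum_{b>a}\lambda_b^*=1/Q_a$.

**Step 2: bias.** By (2), $\langle p,\ell\rangle-\langle q,z\rangle=\sum_a\ell_a(E_a-E_{a-1})$, where $E_0=0$ and
$$E_a=G_a-Q_aW_a=\sum_{b\ge2}(\lambda_b^*-\lambda_b)\,G_aQ_a\mathbf 1\{a<b\}.$$
The sequence $a\mapsto G_aQ_a\mathbf 1\{a<b\}$ rises from 0 to $G_{b-1}Q_{b-1}$ and then drops to 0. Since $\ell\in[0,1]^K$, the facts in (10) give
$$\langle p,\ell\rangle-\langle q,z\rangle\le\sum_{b\text{ capped}}\lambda_b^*G_{b-1}Q_{b-1}\le2\eta\sum_bu_b.\tag{11}$$

**Step 3: the second-order term.** When $A=a$, we have $\hat z(j)=\ell_ac_a(j)/\tilde p_a$, where
$$c_a(j)=\begin{cases}W_a-W_{a-1}=p_a(1+o_a-u_a),&j<a,\\ W_a=(p_a+G_{a-1})(1+o_a),&j=a,\\0,&j>a.\end{cases}$$
By (9), $\eta\hat z(j)\ge-2\eta u_a\ge-1$. We must bound
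$$\Psi=\frac1\eta\sum_a\tilde p_a\sum_{j\le a}q_j\,\psi\Big(\frac{\eta\ell_ac_a(j)}{\tilde p_a}\Big).$$
Fix $a$, and put $\Gamma_a=2\eta[p_a(1+o_a)+u_a]$. We show that the terms $j<a$ together, and the term $j=a$, each contribute at most $\Gamma_a$.

*The terms $j<a$.* Using $\psi(y)\le y^2$ and (9), they contribute at most
$$2\eta Q_{a-1}p_a\big[(1+o_a)^2+u_a^2\big].$$
By (10), $Q_{a-1}(1+o_a)\le1$ and $Q_{a-1}p_au_a\le Q_{a-1}\lambda_a^*\le1$. The contribution is thus at most $\Gamma_a$.

*The term $j=a$, when $a$ is not capped.* Using $\psi(y)\le y^2/2$ and (9), it contributes at most
$$\frac{\eta q_aW_a^2}{p_a}\le2\eta q_a(1+o_a)^2\Big[p_a+\frac{G_{a-1}^2}{p_a}\Big].$$
We have $q_a(1+o_a)\le1$. If $a=1$, then $G_{a-1}=0$. If $a\ge2$, then $q_a(1+o_a)^2\le q_a/Q_a^2\le\lambda_a^*=\lambda_a$. In both cases the contribution is at most $\Gamma_a$.

*The term $j=a$, when $a$ is capped.* For $y_1,y_2\ge0$, we have $\psi(y_1+y_2)\le y_1+y_2^2/2$. Apply this with $y_1$ the part of the argument coming from $G_{a-1}$, and $y_2$ the part coming from $p_a$. The contribution is at most
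$$q_a(1+o_a)G_{a-1}+\eta q_ap_a(1+o_a)^2\le2\eta u_a+\eta p_a(1+o_a)\le\Gamma_a.$$

Finally, $\sum_ap_ao_a=\sum_{b\ge2}\lambda_bG_{b-1}=\sum_bp_bu_b\le\sum_bu_b$. Therefore
$$\Psi\le2\sum_a\Gamma_a\le4\eta+8\eta\sum_au_a.\tag{12}$$

**Step 4: putting it together.** Apply Lemma 2(a) to the losses $\hat z_t(\pi(X_t))$ and take expectations. By (11) and (12), for every $\pi\in\Pi$,
$$\mathbb E\sum_t\big[\langle p_t(X_t),\ell_t\rangle-z_t(\pi(X_t))\big]\le\frac L\eta+4\eta T+10\eta\,\mathbb E\sum_t\sum_{a\ge2}u_{t,a}(X_t).$$
By (8) and Lemma 2(b), the last expectation is at most $\frac54(K-1)(T+B)\Lambda$. Now apply Lemma 1 with $\varepsilon_0=1/T$, together with (9). Since $B=1/\eta$, $L\ge1$ and $4\le12.5\Lambda$,
$$\mathrm{Reg}\le1+\frac{2L}\eta+12.5\,\eta KT\Lambda+12.5\,K\Lambda+\frac{KT}M.$$

If $T\le144KL\Lambda$, the theorem is trivial. Otherwise $\eta=\frac12\sqrt{L/(KT\Lambda)}$, and the two terms involving $\eta$ sum to $10.25\sqrt{KTL\Lambda}$. Also $\sqrt{KTL\Lambda}\ge12K\Lambda$, so $1+12.5K\Lambda\le1.2\sqrt{KTL\Lambda}$. The bound follows. ∎

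### B.4. Proofs of the Corollaries

**Corollary 1.** Give each cell an independent uniform seed in $(0,1]$. Run Algorithm 2 as for $M=\infty$, with $i$ replaced by the seed of the cell containing $x$. The resulting rule never decreases at any $x$.

Couple this run with a true $M=\infty$ run that takes $I_t$ to be the cell's seed on a first visit, and a fresh seed on later visits. The two runs agree unless some cell is visited twice, which has probability at most $1/(2T)$. Their expected losses thus differ by at most $1/2$. In the density example, use cubes of volume at most $T^{-4}$. ∎

**Corollary 2.** Play action 1 for the first $m=\lceil\sqrt{dT\ln(eT/d)}\rceil$ rounds. If $m\ge T$, the claim is trivial. Otherwise, keep one policy for each labeling of the observed contexts that $\Pi$ realizes. By Sauer's lemma, the resulting class has $L=O(d\ln(em/d))$.

Fix a comparator. Its representative agrees with it on the sample, so their expected probability of disagreement is $O(d\ln(em/d)/m)$ (Blumer et al. 1989). The initial phase and this approximation together cost $O(m)$. Run Algorithm 1 or Algorithm 2 on the remaining rounds, which preserves monotonicity because action 1 is the lowest. The bandit claim is trivial for $M<4$. ∎

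**Corollary 3.** Let $K=\lceil T^{1/(D+3)}\rceil$, with $T\ge2$. Restrict the actions to a uniform grid of $K$ points. Let $\Pi$ consist of all policies that are constant on each of $K^D$ congruent cubes.

Discretization costs $O(T/K)$, and $L=1+K^D\ln K$. Apply Theorem 3, where $KT/M\le T/K$, or apply Corollary 1. The regret is
$$O\big(T/K+\sqrt{K^{D+1}T}\,\ln T\big)=O\big(T^{(D+2)/(D+3)}\ln T\big).\qquad∎$$
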